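# On the Almost Sure Error of Linearly Scrambled Sobol' Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the integral of $\varphi$ over $[0,1)^s$ be estimated from the first $N$ points of a Sobol' sequence, randomized by Matoušek's linear scrambling. Gerber (2015) proved that the error is $o_P(N^{-1/2})$ for every $\varphi\in L^2$, with no restriction on $N$. We ask how much of this survives when one scramble is kept and $N$ grows. In every dimension, and for every $\varphi\in L^q$ with $q>2$, we show that the error is almost surely $o(N^{-1/2}\psi(N))$, where
$$\psi(N)=2^{\sqrt{\frac12\log_2\log_2N}}.$$
We construct continuous integrands showing that $\psi$ cannot be replaced by any function of smaller order. In particular, for some continuous integrands the error infinitely often exceeds every multiple of the iterated logarithm bound that Monte Carlo obeys. For each slowly varying modulus of continuity $w$, the worst almost sure error has exact order $N^{-1/2}\psi(N)w(1/N)$. The results hold for all admissible digital $(t,s)$-sequences in base 2.

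## 1. Introduction

We study the approximation of $I(\varphi)=\int_{[0,1)^s}\varphi(x)\,dx$ by an average over the first $N$ points of a scrambled $(t,s)$-sequence $(\tilde x^n)_{n\ge0}$. The error is
$$\mathcal E_N(\varphi)=\frac1N\sum_{n=0}^{N-1}\varphi(\tilde x^n)-I(\varphi).$$
For the nested scrambling of Owen (1995), Owen (1997, 1998) showed that $\mathcal E_N(\varphi)$ has variance $o(N^{-1})$ for all $\varphi\in L^2$, along the sizes $N$ at which the points form a net. Gerber (2015) removed the restriction on $N$. He noted that his results also cover the linear scrambling of Matoušek (1998), which has the same variance and is the one most often implemented. In probability, therefore, both methods eventually beat Monte Carlo on every square integrable function.

One reason to allow every $N$ is to keep adding points until some precision is reached. The user then follows a single scramble, and needs a bound that holds for all large $N$ at once. For Monte Carlo, the law of the iterated logarithm gives such a bound, of order $(\log\log N/N)^{1/2}$. For rough integrands on scrambled sequences, much less is available. Owen and Rudolf (2021) prove a strong law of large numbers for nested scrambling, without a rate. The variance bounds and the classical Rademacher–Menshov argument give $O(N^{-1/2}(\log N)^{3/2+\epsilon})$. For linear scrambling we know of no better published rate, even for continuous integrands.

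This paper finds the exact almost sure rate for linearly scrambled Sobol' sequences, and more generally for the base 2 sequences satisfying Assumption (A) below. For $\varphi\in L^q$ with $q>2$, the error is $o(N^{-1/2}\psi(N))$. This cannot be improved, even for continuous $\varphi$ and even if $N$ is restricted to powers of 2. The factor $\psi(N)$ grows faster than every power of $\log\log N$. Thus Gerber's theorem cannot be made almost sure under linear scrambling, and for some continuous integrands the comparison with Monte Carlo is reversed.

Several earlier ideas are related. Linear scrambling is known to give errors with large kurtosis for smooth integrands (see Pan and Owen, 2024), although those errors are far below $N^{-1/2}$. Tails of the form $2^{-c(\log\lambda)^2}$ appear for the load of a bucket in linear hashing (Bshouty, 2026; Saks et al., 2026). Saks et al. compute moments by sorting tuples according to their linear dependencies, as we do. Evra et al. (2024, Theorem 1.13) bound the $p$-th moments of certain low-degree functions of a uniform binary matrix, with a constant $2^{O(p^2)}$. We need the sharp constant $2^{p^2/8+O(p)}$, and we must transfer it to scrambled nets, whose generating matrices are far from uniform. Our example rests on the classical evaluation of quadratic character sums (MacWilliams and Sloane, 1977, Chapter 15). The upper bound was suggested by the link between quadratic phases and self-dual codes in Nebe et al. (2001).

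Section 2 fixes the notation. Section 3 states the upper bound, and Section 4 constructs the integrands that attain it. Section 5 concludes. The proof of the upper bound is in Appendix A.

## 2. Background

Let $\mathbb F$ be the field with two elements. From now on, logarithms are in base 2. We identify integers and points of $[0,1)^s$ with their binary digits, and points are added digit by digit modulo 2. A *step function* is a function of finitely many digits. We write $\Pi_\nu\varphi$ for the average of $\varphi$ over dyadic cubes of side $2^{-\nu}$.

A digital sequence is given by infinite matrices $C_1,\dots,C_s$ over $\mathbb F$ (Dick and Pillichshammer, 2010, Chapter 4). For a given $m\ge0$, put $M=2^m$ and let $c_{j,i}\in\mathbb F^m$ consist of the first $m$ entries of row $i$ of $C_j$. We assume throughout:

**(A)** There is an integer $t\ge0$ such that, for all $m,d_1,\dots,d_s\ge0$, the vectors $\{c_{j,i}:j\le s,\ i\le d_j\}$ are linearly independent if $\sum_jd_j\le m-t$, and span $\mathbb F^m$ if $\sum_jd_j\ge m+t$.

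The first half defines a digital $(t,s)$-sequence. The second half is, up to the value of $t$, the *admissibility* of Levin (2015). His Theorem 1 shows that all generalized Niederreiter sequences are admissible. In particular, (A) holds for Sobol' sequences in every dimension.

The linearly scrambled sequence is
$$\tilde x^n_j=L_jC_jn+U_j,\qquad j=1,\dots,s.$$
Here $L_j$ is lower triangular with unit diagonal. The entries below the diagonals and the digits of $U=(U_1,\dots,U_s)$ are independent fair bits. Each $\tilde x^n$ is uniform, and the $(t,s)$-sequence property is preserved almost surely. Restricted to their first $m$ entries, the rows of the matrices $L_jC_j$ are independent, and
$$\text{row $i$ of $L_jC_j$ is uniform on }\ c_{j,i}+\operatorname{span}(c_{j,1},\dots,c_{j,i-1}).\tag{1}$$
By (A), this row is uniform on $\mathbb F^m$ when $i>m+t$.

A *frequency* $\xi=(\xi_1,\dots,\xi_s)$ is an array of digits with finite support. We also regard each $\xi_j$ as a frequency. The *level* of $\xi_j$ is the position of its last nonzero digit, or 0 if $\xi_j=0$, and $|\xi|$ is the sum of the $s$ levels. The Walsh functions are $\chi_\xi(x)=(-1)^{\xi\cdot x}$, and $\hat f(\xi)=\int f\chi_\xi$.

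For $n\in\mathbb F^m$, let $v(n)=(L_jC_jn)_{j\le s}$. Let $\theta$ be the transpose of $v$, so that $\xi\cdot v(n)=\theta\xi\cdot n$. Put
$$S_N(f)=\sum_{n<N}f(\tilde x^n),\qquad X_m(f)=M^{-1/2}S_M(f).$$
For a step function $f$,
$$X_m(f)=M^{1/2}\sum_\xi\hat f(\xi)\,\mathbb I(\theta\xi=0)\,\chi_\xi(U).\tag{2}$$
The normalized sum over any *dyadic block* $iM\le n<(i+1)M$ is given by (2) with $U$ replaced by $\tilde x^{iM}$. It therefore has the same law as $X_m(f)$.

Finally, a *slowly varying modulus* is a nondecreasing $w:(0,1]\to(0,\infty)$ with $w(0+)=0$ and
$$w(\tau^2)\ge\gamma\,w(\tau)\quad\text{for all }\tau,\tag{3}$$
for some $\gamma\in(0,1)$. An example is $w(\tau)=(\log(2/\tau))^{-\beta}$ with $\beta>0$. By (3), $w(2^{-2^\ell})\ge\gamma^\ell w(1/2)$, so $w(1/N)$ decays no faster than a power of $1/\log N$.

Every sequence $\varepsilon_N\to0$ of nonnegative numbers satisfies $\varepsilon_N\le w(1/N)$ for some such $w$. Indeed, put $\bar\varepsilon(\tau)=\tau+\sup_{N\ge1/\tau}\varepsilon_N$ and take $w(\tau)=\sup_{i\ge0}2^{-i}\bar\varepsilon(\tau^{2^{-i}})$.

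## 3. Almost sure error for quadratures of arbitrary size

### 3.1. Error bounds

The following theorem is proved in Appendix A.5.

**Theorem 1.** *Consider a linearly scrambled digital sequence in base 2 satisfying (A). Let $\varphi\in L^q[0,1)^s$ with $q>2$. Let $w$ be a slowly varying modulus such that $\|\varphi-\Pi_\nu\varphi\|_2\le w(2^{-\nu})$ for all $\nu$. Then, almost surely,*
$$\limsup_{N\to\infty}\frac{N^{1/2}\,|\mathcal E_N(\varphi)|}{\psi(N)\,w(1/N)}\le K,$$
*where $K<\infty$ depends only on $s$, $t$ and $\gamma$.*

Since $\Pi_\nu\varphi\to\varphi$ in $L^2$, a suitable $w$ always exists. This gives the next result.

**Corollary 1.** *For the sequences of Theorem 1 and every $\varphi\in L^q[0,1)^s$ with $q>2$, we have $\mathcal E_N(\varphi)=o(N^{-1/2}\psi(N))$ almost surely.*

### 3.2. A tail inequality

The main step towards Theorem 1 is the following inequality, proved in Appendix A.4.

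**Proposition 1.** *Under (A), there are constants $K_1,K_2,\ell_0$, depending only on $s$ and $t$, with the following property. Let $\ell\ge\ell_0$ be an integer, and let $f$ be a step function with*
$$I(f)=0,\qquad\|f\|_2\le1,\qquad\|f\|_\infty\le B:=2^{\ell^2/4}.\tag{4}$$
*Then there are numbers $\varepsilon_m$ with $\sum_m\varepsilon_m^2\le6s\ell^3$ such that, for $2^{\ell-1}\le m\le2^{\ell+1}$ and $\lambda\ge2$,*
$$\mathbb P\big(|X_m(f)|>K_1\lambda\big)\le K_2\Big(2^{-2(\log\lambda)^2}+\frac{\varepsilon_m^2}{\lambda^2}+2^{-\ell^3/3}\Big).\tag{5}$$

The middle term is of Chebyshev type, but for a given $f$ it can be large for only a few values of $m$. The first term determines the rate, since it equals $1/m$ when $\lambda=\psi(2^m)$.

## 4. Integrands that attain the bound

Theorem 1 is sharp, up to the constant, for every slowly varying modulus.

**Theorem 2.** *Consider a linearly scrambled digital sequence in base 2 satisfying (A), and let $w$ be a slowly varying modulus. There is a nonrandom function $\varphi$ on $[0,1]^s$, with $|\varphi(x)-\varphi(y)|\le w(\|x-y\|_\infty)$ for $x\neq y$, such that almost surely*
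$$\limsup_{N=2^m\to\infty}\frac{N^{1/2}\,|\mathcal E_N(\varphi)|}{\psi(N)\,w(1/N)}\ge\frac{\gamma^6}{36}.$$

### 4.1. Construction

The digits of $\tilde x^n$ are affine functions of the digits of $n$. A quadratic function of the former is thus a random quadratic polynomial in the latter, and such a polynomial is occasionally very degenerate. In this subsection $T=2^{\ell+1}$, and $\mathbb F^m$ is embedded in $\mathbb F^T$ by padding with zeros.

**Lemma 1.** *Let $Q$ be uniform on the space $\mathcal Q$ of polynomial functions of degree at most 2 on $\mathbb F^T$. With probability tending to 1 as $\ell\to\infty$, there is $m\in[T/2,T]$ such that*
$$\Big|\sum_{z\in\mathbb F^m}(-1)^{Q(z)}\Big|\ge\tfrac14\,2^{m/2}\,\psi(2^m).$$

*Proof.* Let $\rho_m$ be the dimension of the radical of the alternating form
$$[z,z']=Q(z+z')+Q(z)+Q(z')+Q(0)$$
restricted to $\mathbb F^m$. Reveal the coefficients of $Q$ one variable at a time. Each new variable adds a uniform row to the form. With conditional probability $2^{-\rho_m}$, this row vanishes on the radical and $\rho_{m+1}=\rho_m+1$. Otherwise $\rho_{m+1}=\rho_m-1$. Hence $\mathbb E2^{\rho_{m+1}}=\frac32+\frac12\mathbb E2^{\rho_m}$, so $\mathbb E2^{\rho_m}\le3$ and
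$$\mathbb P\big(\max_{m\le T}\rho_m>2\ell\big)\le3T4^{-\ell}\to0.\tag{6}$$
From any state, the chain descends straight to 0 with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

Suppose that $\rho_m=0$. Squaring the sum over $\mathbb F^m$ shows that its modulus is $2^{m/2}$. Put $r=\lfloor\sqrt{2\ell}\rfloor-2$ and reveal $r$ more variables $y$. As the form is nondegenerate on $\mathbb F^m$, the terms involving both $z$ and $y$ can be written $[z,Dy]$ for a linear map $D$. Therefore
$$Q(z,y)=Q(z+Dy,0)+Q'(y),$$
where $Q'$ has degree at most 2 and no constant term. The coefficients of the monomials in $y$ alone are independent of the others, so $Q'$ is uniform among such polynomials. It vanishes with probability $2^{-r(r+1)/2}$. In that case the sum over $\mathbb F^{m+r}$ has modulus $2^{(m+r)/2}\,2^{r/2}$, and we call this a success.

Divide $[T/2,T]$ into $\lfloor2^\ell/(3\ell)\rfloor$ windows of length $3\ell$. If $\rho\le2\ell$ at the start of a window, the conditional probability of a success inside it is at least
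$$2^{-2-r(r+1)/2}\ge2^{-3-\ell+\sqrt{2\ell}}.$$
This quantity times the number of windows tends to infinity. Together with (6), a success occurs with probability tending to 1. Finally, $2^{r/2}\ge2^{\sqrt{\ell/2}-3/2}\ge\psi(2^T)/4$. ∎

**Lemma 2.** *Under (A), there are functions $f_\ell$ of $x_1\in[0,1]$, bounded by 1 and with Lipschitz constant $2^{12T}$, with the following property. With probability tending to 1 as $\ell\to\infty$, some $N=2^m$ with $m\in[T/2,T]$ satisfies $|\mathcal E_N(f_\ell)|\ge N^{-1/2}\psi(N)/5$.*

*Proof.* We may assume $T\ge t$. Let $y_1,\dots,y_{8T}$ be the digits of $x_1$ in positions $2T+1,\dots,10T$, and put
$$g(x_1)=(-1)^{y_1y_2+y_3y_4+\dots+y_{8T-1}y_{8T}}.$$
By (1), these digits of $\tilde x^n_1$ are independent uniform affine functions of $n\in\mathbb F^T$. So $g(\tilde x_1^n)=(-1)^{Q(n)}$, where $Q$ is a sum of $4T$ independent products of two affine functions.

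We show that $Q$ is nearly uniform. A nonzero linear functional $\Phi$ on $\mathcal Q$ is determined by the bilinear form $(y,y')\mapsto\Phi(yy')$ on the $(T+1)$-dimensional space of affine functions. If this form has rank $\rho\ge1$, then $\mathbb E(-1)^{\Phi(Q)}=2^{-4T\rho}$. There are at most $2^{2\rho(T+1)}$ forms of rank $\rho$. By Fourier inversion, the total variation distance from the law of $Q$ to the uniform law is at most $\sum_{\rho\ge1}2^{-\rho(2T-2)}\to0$. The conclusion of Lemma 1 therefore holds for $Q$.

Now let
$$f_\ell(x_1)=g(x_1)\min\{1,\ 2^{12T}\operatorname{dist}(x_1,2^{-10T}\mathbb Z)\}.$$
This function has the stated Lipschitz constant, and it differs from $g$ on a set of measure $2^{1-2T}$. The first $2^T$ points avoid that set with probability tending to 1. Since $I(g)=2^{-4T}$, we also have $N|I(f_\ell)|\le1$ for $N\le2^T$. The lemma follows. ∎

*Proof of Theorem 2.* For integers $\ell_1<\ell_2<\cdots$, put
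$$T_i=2^{\ell_i+1},\qquad\tau_i=2^{-12T_i},\qquad\beta_i=w(\tau_i),\qquad\Lambda_i=\sum_{i'<i}\beta_{i'}/\tau_{i'}.$$
Choose the $\ell_i$ successively so that $\tau_1\le\gamma$, the event of Lemma 2 for $\ell_i$ has probability at least $1-2^{-i}$, and
$$\beta_{i+1}\le2^{-T_i}\beta_i,\qquad2^t\Lambda_i\le2^{T_i/4}\beta_i.\tag{7}$$
Every sufficiently large choice works at each stage, because $w(\tau)\to0$ more slowly than any power of $\tau$. Let $\varphi_0=\sum_i\beta_if_{\ell_i}$.

We first bound its modulus of continuity. Let $\tau=|x_1-y_1|\in(\tau_{i+1},\tau_i]$. The terms of index greater than $i$ contribute at most $4\beta_{i+1}\le4w(\tau)$ to $|\varphi_0(x)-\varphi_0(y)|$. By (7), the others contribute at most $2\beta_i\tau/\tau_i$. Choose $k\ge0$ with $\tau_i^{2^{k+1}}<\tau\le\tau_i^{2^k}$. Then $\tau/\tau_i\le\gamma^k$ and $w(\tau)\ge\gamma^{k+1}\beta_i$, so $\beta_i\tau/\tau_i\le w(\tau)/\gamma$. If instead $\tau>\tau_1$, the whole difference is at most $4\beta_1\le4w(\tau)$. Thus $\varphi=\gamma\varphi_0/6$ has modulus $w$.

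By the Borel–Cantelli lemma, almost surely Lemma 2 supplies, for all large $i$, a power of two $N\in[2^{T_i/2},2^{T_i}]$. At this $N$, the terms of index less than $i$ form a $\Lambda_i$-Lipschitz function of $x_1$. By the net property, their error is at most $2^t\Lambda_i/N\le\beta_iN^{-1/2}$. The terms of index greater than $i$ have error at most $4\beta_{i+1}\le4\beta_i/N$. Hence, for large $i$,
$$|\mathcal E_N(\varphi_0)|\ge\beta_iN^{-1/2}\big(\psi(N)/5-5\big)\ge\beta_iN^{-1/2}\psi(N)/6.$$
It remains to note that $\beta_i\ge w(N^{-24})\ge\gamma^5w(1/N)$. ∎

### 4.2. Comparison with Monte Carlo

**Corollary 2.** *Consider a linearly scrambled digital sequence in base 2 satisfying (A).*

1. *For every positive sequence $\varepsilon_N\to0$, there is a continuous $\varphi$ on $[0,1]^s$ such that $\limsup_NN^{1/2}|\mathcal E_N(\varphi)|/(\varepsilon_N\psi(N))=\infty$ almost surely.*
2. *There is a continuous $\varphi$ such that, almost surely, $\limsup_NN^{1/2}|\mathcal E_N(\varphi)|/(\log\log N)^p=\infty$ for every $p$.*
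3. *Let $w$ be a slowly varying modulus. All functions with modulus of continuity $w$ have almost sure error $o(N^{-1/2})$ if and only if $w(1/N)\psi(N)\to0$.*

*Proof.* For part 1, apply Theorem 2 with $w(1/N)\ge\varepsilon_N^{1/2}$. Part 2 is the case $\varepsilon_N=\psi(N)^{-1/2}$.

In part 3, sufficiency follows from Theorem 1. For necessity, note that $w(1/N)\psi(N)$ varies by a bounded factor on each range $2^{2^\ell}\le N\le2^{2^{\ell+1}}$. If it does not tend to 0, it is therefore bounded away from 0 on infinitely many of these ranges. Choose the $\ell_i$ in the proof of Theorem 2 among them. ∎

The variance cannot detect this behaviour. Our examples are bounded functions of $x_1$. Under nested scrambling, the first coordinates of $2^m$ Sobol' points form a stratified sample. Hoeffding's inequality then gives the almost sure error $O((\log\log N/N)^{1/2})$ along $N=2^m$. Linear scrambling has the same variance, yet it violates that bound along the same sizes.

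## 5. Conclusion

For linearly scrambled Sobol' sequences, and for all base 2 sequences satisfying (A), the $o_P(N^{-1/2})$ rate of Gerber (2015) has the following almost sure counterpart.

1. On $L^q$ with $q>2$, the error is $o(N^{-1/2}\psi(N))$, and this is optimal already for continuous functions.
2. On the class with a slowly varying modulus $w$, the worst error has exact order $N^{-1/2}\psi(N)w(1/N)$.
3. These rates do not depend on the dimension, and restricting $N$ to powers of 2 does not improve them.

The statements are asymptotic, and $\psi$ grows slowly: $\psi(2^{64})\approx3.3$. We have not proved the upper bound at the endpoint $q=2$, and we have not treated other bases.

## Appendix A. Proofs

Assumption (A) is in force. We write $\Gamma=2^{t+s}$, and $K$ denotes constants depending only on $s$ and $t$. Norms without a subscript are $L^2$ norms. When $m$ is fixed, we write $X$ for $X_m$.

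### A.1. Properties of the scramble

For a frequency $\xi$, let $\mathcal F_\xi$ be the $\sigma$-algebra generated by $\theta\xi_1,\dots,\theta\xi_s$. Parts (a) and (b) of the next lemma are standard.

**Lemma 3.**

*(a) If $\xi_j$ has level $i\ge1$, then $\theta\xi_j$ has the law (1). Frequencies in coordinate $j$ with distinct levels have independent images under $\theta$, and different coordinates are independent.*

*(b) If $\sum_jd_j\le m-t$, then $\theta$ is injective on the frequencies with levels at most $d_1,\dots,d_s$. If $|\xi|>m-t$, then $\mathbb P(\theta\xi=y)\le\Gamma/M$ for every $y$.*

*(c) For every frequency $\xi$ and every step function $\Phi\ge0$,*
$$\mathbb E\Big[\sum_{n\in\mathbb F^m\setminus\{0\}}\Phi(v(n))\,\Big|\,\mathcal F_\xi\Big]\le\Gamma^2M\int\Phi.$$

*Proof.* (a) The vector $\theta\xi_j$ is row $i$ of $L_jC_j$ plus a combination of earlier rows. That combination lies in $\operatorname{span}(c_{j,1},\dots,c_{j,i-1})$. So $\theta\xi_j$ has the law (1) conditionally on the earlier rows.

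(b) The first claim follows from (A), since $L_j$ is unit lower triangular. For the second, (a) and (A) show that $\theta\xi$ is uniform on an affine subspace of dimension at least $m-t-s$.

(c) Fix $n\ne0$, and let $\alpha_j$ be the position of the first nonzero digit of $C_jn$. Write $|\alpha|=\sum_j\alpha_j$. By the second half of (A), $|\alpha|-s<m+t$. The point $v(n)$ is uniform on the set $O_\alpha$ of points whose first nonzero digits are in the positions $\alpha_j$. This set has volume $2^{-|\alpha|}$.

In each coordinate $j$, set aside the digit at the level of $\xi_j$. By (a), the remaining digits of $v(n)$ are jointly independent of $\mathcal F_\xi$. So the conditional density of $v(n)$ is at most $2^{|\alpha|+s}$ on $O_\alpha$, and zero elsewhere.

The sets $O_\alpha$ are disjoint. By the first half of (A), at most $\max(2^{m-|\alpha|+s},2^t)$ values of $n$ give the same $\alpha$. The product of this count and the density bound is at most $\Gamma^2M$. ∎

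By (b), $\mathbb P(\theta\xi=0)\le\Gamma/M$ for all $\xi\ne0$. With (2) and the density of step functions, this gives the usual variance bound
$$\mathbb EX(f)^2\le\Gamma\|f\|^2\qquad\text{for }f\in L^2\text{ with }I(f)=0.\tag{8}$$
If $I(f)=0$ and $f$ has at most $J$ nonzero Walsh coefficients, it also gives
$$\mathbb P(\text{the sum of $f$ over some dyadic block of length $M$ is nonzero})\le\Gamma J/M.\tag{9}$$

### A.2. Sums over the graph of a random affine map

Let $Y$ be a finite vector space over $\mathbb F$. Give $G=\mathbb F^a\times Y$ the product of counting measure on $\mathbb F^a$ and the uniform probability on $Y$, so that $G$ has mass $2^a$. For real $F$ on $G$ and a character $\chi$, put $\hat F(\chi)=\int F\chi$. We give each character mass $2^{-a}$, so that $\|\hat F\|=\|F\|$.

Let $A:\mathbb F^a\to Y$ be a uniformly random affine map, and put
$$Z(F)=\sum_{u\in\mathbb F^a}F(u,A(u)).$$
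The values $A(u)$ are uniform and pairwise independent, so
$$\mathbb EZ(F)^2\le\hat F(0)^2+\|F\|^2.\tag{10}$$

**Lemma 4.** *Let $\Delta>0$. Suppose that $\hat F(0)=0$ and*
$$\|F\|^2\le1+\Delta^2,\qquad\|F\,\mathbb I(|F|>\Delta)\|\le\Delta,\qquad\|\hat F\,\mathbb I(|\hat F|>\Delta)\|\le\Delta.$$
*Then, for $\lambda\ge2$,*
$$\mathbb P(|Z(F)|>145\lambda)\le8\cdot2^{-2(\log\lambda)^2}+110\,\Delta^2/\lambda^2.$$

*Proof.* If $\Delta>1$, the claim follows from (10). Assume $\Delta\le1$.

*Step 1: truncation.* Define $F_1$ by $\hat F_1=\hat F\,\mathbb I(|\hat F|\le\Delta)$, and let $F_2=F\,\mathbb I(|F|\le\Delta)$. Put $D=F_1\mathbb I(|F_1|>2\Delta)$. Pointwise, $|D|\le2|F_1-F_2|$. Hence $\|D\|\le4\Delta$ and $\|D\|_1\le\|D\|^2/(2\Delta)\le8\Delta$. The function $F_0=F_1-D$ therefore satisfies
$$\|F_0\|\le\sqrt2,\qquad\|F_0\|_\infty\le2\Delta,\qquad\|\hat F_0\|_\infty\le9\Delta,\qquad\|F-F_0\|\le5\Delta.$$
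By (10), $\mathbb P(|Z(F-F_0)|>\lambda)\le106\Delta^2/\lambda^2$.

*Step 2: expansion over codes.* Let $p$ be even, and let $A':\mathbb F^a\to G$ be a uniform affine map. Its first component is invertible with probability greater than $1/4$. Given this event, its image is distributed as the graph of $A$. Thus
$$\mathbb EZ(F_0)^p\le4\sum_{u_1,\dots,u_p}\mathbb E\prod_{i=1}^pF_0(A'(u_i)).$$
To a tuple $(u_1,\dots,u_p)$, attach the linear code
$$\mathcal C=\{(y(u_1),\dots,y(u_p)):\ y:\mathbb F^a\to\mathbb F\text{ affine}\}\subseteq\mathbb F^p.$$
Let $r$ be its dimension, and let $\beta_1,\dots,\beta_p$ be the linear forms in $r$ variables given by the columns of a generator matrix. Then $(A'(u_i))_i$ has the law of $(\beta_i(x))_i$ with $x$ uniform on $G^r$. At most $2^{ar}$ tuples give the code $\mathcal C$, and $2^{ar}$ is the mass of $G^r$. Hence
$$\mathbb EZ(F_0)^p\le4\sum_{\mathcal C}|J_{\mathcal C}|,\qquad J_{\mathcal C}=\int_{G^r}\prod_{i=1}^pF_0(\beta_i(x))\,dx.$$

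*Step 3: one code.* Choose an information set, that is, $r$ indices whose forms are independent. After a change of variables, these forms are $x_1,\dots,x_r$. Let $\rho$ be the rank of the other $p-r$ forms, and let $P:G^r\to G^\rho$ be given by $\rho$ independent ones among them. The product of these $p-r$ factors is $\Psi(Px)$, where
$$\|\Psi\|\le\|F_0\|^\rho\,\|F_0\|_\infty^{p-r-\rho}.$$
By Fourier inversion,
$$J_{\mathcal C}=\int\hat\Psi(\zeta)\prod_{i=1}^r\hat F_0\big((P^{\mathsf T}\zeta)_i\big)\,d\zeta.$$
Among the $r$ forms $(P^{\mathsf T}\zeta)_i$, some $\rho$ are independent. Bound the other factors by $\|\hat F_0\|_\infty$ and apply the Cauchy–Schwarz inequality. This gives
$$|J_{\mathcal C}|\le\|F_0\|^{2\rho}\,\|F_0\|_\infty^{p-r-\rho}\,\|\hat F_0\|_\infty^{r-\rho}\le9^p\Delta^{p-2\rho}.$$

Since $\rho\le\min(r,p-r)$, we always have $|J_{\mathcal C}|\le9^p$. Moreover $|J_{\mathcal C}|\le9^p\Delta^2$, unless $r=p/2$ and the complement of every information set is an information set.

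In that exceptional case $\mathcal C$ is self-dual. Indeed, the information sets of $\mathcal C^\perp$ are the complements of those of $\mathcal C$, so the two codes have the same information sets. These determine a binary code, because an entry of a systematic generator matrix is 1 exactly when the corresponding exchange of indices gives an information set.

*Step 4: counting.* There are $\prod_{i=1}^{p/2-1}(2^i+1)\le2^{p^2/8+p}$ self-dual binary codes of length $p$ (MacWilliams and Sloane, 1977, Chapter 19). There are at most $4(p+1)2^{p^2/4}\le2^{p^2/4+2p}$ linear codes in all. Therefore
$$\mathbb EZ(F_0)^p\le4\cdot36^p\big(2^{p^2/8}+\Delta^22^{p^2/4}\big).$$
Choose an even $p$ with $|p-4\log\lambda|\le1$. Then
$$\lambda^{-p}2^{p^2/8}\le2\cdot2^{-2(\log\lambda)^2},\qquad(4\lambda)^{-p}2^{p^2/4}\le2^{-p}\le\lambda^{-2}.$$
Markov's inequality gives $\mathbb P(|Z(F_0)|>144\lambda)\le8\cdot2^{-2(\log\lambda)^2}+4\Delta^2/\lambda^2$. With Step 1, this proves the lemma. ∎

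### A.3. A mixed fourth moment inequality

Let $\Xi$ be a subgroup of the frequencies. For a coset $k$ of $\Xi$, write $g_k=\sum_{\xi\in k}\hat g(\xi)\chi_\xi$. The next lemma needs a bound on the values of $g$ and a bound on the Walsh coefficients of $h$. It does not need both bounds for either function.

**Lemma 5.** *Let $m\ge0$, and let $g,h$ be step functions with integral zero. With $K_m=K(m+1)^{5s}$,*
$$\operatorname{Var}\Big(\sum_kX(g_k)X(h_k)\Big)\le K_m\Big(\sum_k\|g_k\|^2\|h_k\|^2+\frac{\|g\|_\infty^2}{M}\|h\|^2+M\|\hat h\|_\infty^2\|g\|^2\Big).\tag{11}$$
*Moreover,*
$$\mathbb E\big[X(g)^2X(h)^2\big]\le K_m\Big(\|g\|^2\|h\|^2+\frac{\|g\|_\infty^2}{M}\|h\|^2+M\|\hat h\|_\infty^2\|g\|^2\Big).\tag{12}$$

*Proof.* Inequality (12) follows from (8) and (11), with $\Xi$ the whole group.

The *type* of a frequency is its vector of levels, each capped at $m+t+1$. There are $(m+t+2)^s$ types. Projection onto one type multiplies $\|g\|_\infty$ by at most $2^s$, and does not increase the other norms in (11). By the triangle inequality, it suffices to prove (11) with the constant $K(m+1)^s$ when $g$ has a single type $\kappa\ne0$ and $h$ has a single type $\kappa'\ne0$. Put $\mu_j=\min(\kappa_j,\kappa'_j)$ and $|\mu|=\sum_j\mu_j$.

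Define
$$R(\xi)=\sum_\eta\hat g(\eta+\xi)\,\hat h(\eta)\,\mathbb I(\theta\eta=0).$$
By (2), the sum in (11) is $M\sum_{\xi\in\Xi}\mathbb I(\theta\xi=0)R(\xi)\chi_\xi(U)$. Its variance is therefore
$$M^2\operatorname{Var}R(0)+M^2\sum_{\xi\in\Xi\setminus\{0\}}\mathbb E\big[\mathbb I(\theta\xi=0)R(\xi)^2\big].\tag{13}$$

*Step 1: a factorization.* Fix $\xi$, and let $z$ be the sum of the $\xi_j$ with $\kappa_j<\kappa'_j$. Let $\eta,\eta'$ have type $\kappa'$, with $\eta+\xi$ and $\eta'+\xi$ of type $\kappa$.

The frequencies $\eta_j,\ \eta'_j,\ \eta_j+\xi_j,\ \eta'_j+\xi_j$ form a coset of $W_j=\operatorname{span}(\xi_j,\eta_j+\eta'_j)$. An element of least level in this coset shares its level with no nonzero element of $W_j$, since otherwise their sum would have lower level. By Lemma 3(a), its image under $\theta$ is independent of the restriction of $\theta$ to $W_j$.

If $\mu_j$ is below the cap, then $\eta_j+z_j$ is such an element. If $\mu_j$ equals the cap, the image of such an element is uniform on $\mathbb F^m$. In that case every element of the coset has an image that is uniform and independent of the restriction of $\theta$ to $W_j$.

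So $\theta(\eta+z)$ is independent of the pair $(\mathcal F_\xi,\theta(\eta+\eta'))$, and it has the law of the image of a frequency with levels $\mu$. Let $\pi_\xi$ be the mass that this law gives to the $\mathcal F_\xi$-measurable point $\theta z$. Then $\pi_\xi$ does not depend on $\eta$ or $\eta'$, and
$$\mathbb P(\theta\eta=\theta\eta'=0\mid\mathcal F_\xi)=\pi_\xi\,\mathbb P(\theta(\eta+\eta')=0\mid\mathcal F_\xi).$$
Now use $\mathbb I(\theta\zeta=0)=M^{-1}\sum_n\chi_\zeta(v(n))$, separate the term $n=0$, and apply Lemma 3(c):
$$\begin{aligned}\mathbb E[R(\xi)^2\mid\mathcal F_\xi]&=\frac{\pi_\xi}M\,\mathbb E\Big[\sum_{n}\Big(\sum_\eta\hat g(\eta+\xi)\hat h(\eta)\chi_\eta(v(n))\Big)^2\,\Big|\,\mathcal F_\xi\Big]\\&\le\pi_\xi\Big(\frac{\widehat{gh}(\xi)^2}M+\Gamma^2\sum_\eta\hat g(\eta+\xi)^2\hat h(\eta)^2\Big).\end{aligned}\tag{14}$$

*Step 2: the term $\xi=0$.* It vanishes unless $\kappa=\kappa'$. In that case $\pi_0=\mathbb P(\theta\eta=0)$ is either 0 or lies in $[1/M,\Gamma/M]$, and $\mathbb ER(0)=\pi_0\widehat{gh}(0)$. The first term on the right of (14) is then at most $(\mathbb ER(0))^2$. Hence
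$$M^2\operatorname{Var}R(0)\le\Gamma^3M\|\hat h\|_\infty^2\|g\|^2.$$

*Step 3: the terms $\xi\neq0$ when $|\mu|>m-t$.* By Lemma 3(b), $\pi_\xi\le\Gamma/M$. The event $\{\theta\xi=0\}$ belongs to $\mathcal F_\xi$ and has probability at most $\Gamma/M$. By (14), the second term of (13) is at most
$$\Gamma^2M^{-1}\|gh\|^2+\Gamma^4\sum_k\|g_k\|^2\|h_k\|^2,$$
and $\|gh\|\le\|g\|_\infty\|h\|$.

*Step 4: the terms $\xi\neq0$ when $|\mu|\le m-t$.* In the notation of Step 1, $\eta+\eta'$ has levels at most $\mu$. By Lemma 3(b), the sum $R(\xi)$ has at most one nonzero term. The second term of (13) is therefore at most
$$M^2\sum_k\sum_{\zeta,\eta\in k}\hat g(\zeta)^2\,\hat h(\eta)^2\,\mathbb P(\theta\zeta=\theta\eta=0).\tag{15}$$

Fix $\zeta\neq0$ in $k$. For each $\eta$, let $\omega_j$ be one of $\eta_j$ and $\eta_j+\zeta_j$ with least level. As in Step 1, $\theta\omega$ is independent of $\mathcal F_\zeta$. If $|\omega|>m-t$, it follows that $\mathbb P(\theta\eta=0\mid\mathcal F_\zeta)\le\Gamma/M$.

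Sort the remaining $\eta$ by the value of $\eta+\omega$ and by the levels of $\omega$. This gives at most $2^s(m+1)^s$ classes. By injectivity, each class contains at most one $\eta$ with $\theta\eta=0$. Hence
$$\sum_{\eta\in k}\hat h(\eta)^2\,\mathbb P(\theta\eta=0\mid\mathcal F_\zeta)\le\frac\Gamma M\|h_k\|^2+2^s(m+1)^s\|\hat h\|_\infty^2.$$
The event $\{\theta\zeta=0\}$ belongs to $\mathcal F_\zeta$ and has probability at most $\Gamma/M$. So (15) satisfies the required bound. ∎

### A.4. Proof of Proposition 1

Put $a=\ell^3$ and $\delta=2^{-a}$. Since $M\ge2^{2^{\ell-1}}$, any fixed power of $1/\delta$ is at most $M^{1/4}$ for large $\ell$. Also $K_m=2^{O(\ell)}$.

*Step 1: choosing a coordinate.* Let $\Xi_j$ be the group of frequencies whose $j$-th level is at most $a$. Call a coset $k$ of $\Xi_j$ *heavy* if $k=\Xi_j$ or $\|f_k\|^2>\delta$. There are at most $2^a+1$ heavy cosets for each $j$.

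Write $f=f^{(1)}+\dots+f^{(s+1)}$. For $j\le s$, the function $f^{(j)}$ retains the frequencies for which $j$ is the first coordinate whose coset is not heavy. The last piece retains those that are heavy in every coordinate. It has at most $2^{(2a+1)s}$ frequencies, so by (9), $X(f^{(s+1)})=0$ except with probability $\delta$.

Fix $j\le s$. From now on, $k$ ranges over the cosets of $\Xi_j$. Projection onto a coset does not increase the supremum norm, so
$$\|f^{(j)}\|_\infty\le(2^a+2)^sB\le\tfrac12\delta M^{1/2}.$$

*Step 2: removing large coefficients.* Let $H$ be the group of the $2^a$ frequencies supported on the first $a$ digits of coordinate $j$. The *mass* of a coset of $H$ is the sum of the squared Walsh coefficients of $f^{(j)}$ on it. Split $f^{(j)}=h+e+b$, where the three pieces retain the cosets of $H$ whose mass lies in
$$[0,\ \delta^2/M],\qquad(\delta^2/M,\ \delta^{-4}/M],\qquad(\delta^{-4}/M,\ \infty)$$
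respectively.

The function $f^{(j)}$ does not depend on $m$, and a given coset belongs to $e$ for at most $6a$ values of $m$. Let $\varepsilon_m^2$ be the sum of $\|e\|^2$ over $j$. Then $\sum_m\varepsilon_m^2\le6s\ell^3$.

The function $b$ has at most $\delta^3M$ frequencies, so $\|b\|_\infty\le\delta^{3/2}M^{1/2}$. By (8) and (9),
$$\mathbb P(X(b)\ne0)\le\Gamma\delta^3,\qquad\mathbb P(|X(e)|>\lambda)\le\Gamma\|e\|^2/\lambda^2.\tag{16}$$

It remains to treat $X(h)$. Put $g=h+e=f^{(j)}-b$. Let $u(x)\in\mathbb F^a$ be the first $a$ digits of $x_j$, and let $\mathbb I_u$ be the indicator of $\{x:u(x)=u\}$. The function $g$ is the projection of $f$ onto an $H$-invariant set of frequencies, and such a projection commutes with multiplication by $\mathbb I_u$. Thus $\|g\mathbb I_u\|\le\|f\mathbb I_u\|$. Altogether,
$$\|g\|_\infty\le\delta M^{1/2},\qquad\|\hat h\|_\infty\le\delta M^{-1/2},\qquad\|g_k\|^2\le\delta,\qquad\|g\mathbb I_u\|^2\le B^2\delta.\tag{17}$$
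None of $g,h,e$ has a frequency in $\Xi_j$. Their products with $\mathbb I_u$, or with $\chi_\eta$ for $\eta\in H$, therefore have integral zero.

*Step 3: scrambling once more.* Let $Y$ be the group of points supported on the digits of coordinate $j$ beyond position $a$. Only finitely many of these digits matter, so we may take $Y$ finite. Let $A:\mathbb F^a\to Y$ be a uniform affine map, independent of the scramble.

The map $x\mapsto x+A(u(x))$ acts on coordinate $j$ as an affine map with unit lower triangular matrix. The scramble of that coordinate has the Haar distribution on the group of such maps, so composing the two leaves its law unchanged. Consequently $X(h)$ has the law of $Z(F_h)$, where
$$F_h(u,y)=X\big((h\mathbb I_u)(\cdot+y)\big).$$
Index the characters of $\mathbb F^a\times Y$ by pairs $(\eta,k)$ with $\eta\in H$. Since $\int_Yh(x+y)\chi_k(y)\,dy=h_k(x)$, we have
$$\hat F_h(\eta,k)=X(\chi_\eta h_k).$$
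In particular, $\hat F_h(0)=0$. Define $F_g$ and $F_e$ in the same way. By (8),
$$\mathbb E\|F_e\|^2\le\Gamma\|e\|^2,\qquad\mathbb E\langle F_g,F_h\rangle\le\Gamma.$$

*Step 4: the hypotheses of Lemma 4.* The first two bounds in (17) are preserved by multiplication by $\mathbb I_u$ or $\chi_\eta$, and by projection onto a coset $k$. Translation by $y$ does not change the joint law of the points. So (12) and (17) give
$$\mathbb E\|F_gF_h\|^2=\sum_u\mathbb E\big[X(g\mathbb I_u)^2X(h\mathbb I_u)^2\big]\le3K_mB^2\delta,$$
$$\mathbb E\|\hat F_g\hat F_h\|^2=2^{-a}\sum_{\eta\in H}\sum_k\mathbb E\big[X(\chi_\eta g_k)^2X(\chi_\eta h_k)^2\big]\le3K_m\delta.$$
By Parseval's identity, $\langle F_g,F_h\rangle$ is the average over $\eta\in H$ of $\sum_kX(\chi_\eta g_k)X(\chi_\eta h_k)$. Applying (11) to $\chi_\eta g$ and $\chi_\eta h$, with $\Xi=\Xi_j$, gives
$$\operatorname{Var}\langle F_g,F_h\rangle\le3K_m\delta.$$

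Define the random variable $\Delta>0$ by
$$\Delta^2=\delta^{1/2}+4\|F_e\|^2+4\delta^{-1/2}\big(\|F_gF_h\|^2+\|\hat F_g\hat F_h\|^2\big)+2\big|\langle F_g,F_h\rangle-\mathbb E\langle F_g,F_h\rangle\big|.$$
For large $\ell$, the preceding bounds give $\mathbb E\Delta^2\le4\Gamma\|e\|^2+\delta^{1/3}$.

Recall that $F_g=F_h+F_e$. At a point where $|F_h|>\Delta$, either $|F_h|\le2|F_e|$ or $|F_g|\ge|F_h|/2>\delta^{1/4}/2$. In both cases
$$F_h^2\le4F_e^2+4\delta^{-1/2}F_g^2F_h^2.$$
Hence $\|F_h\mathbb I(|F_h|>\Delta)\|\le\Delta$, and the same argument applies to $\hat F_h$. Finally, $\|F_h\|^2=\langle F_g,F_h\rangle-\langle F_e,F_h\rangle$ implies
$$\|F_h\|^2\le2\langle F_g,F_h\rangle+\|F_e\|^2\le2\Gamma+\Delta^2.$$

Conditionally on the original scramble, apply Lemma 4 to $F_h/\sqrt{2\Gamma}$ with parameter $\Delta/\sqrt{2\Gamma}$. Taking expectations,
$$\mathbb P\big(|X(h)|>145\sqrt{2\Gamma}\,\lambda\big)\le8\cdot2^{-2(\log\lambda)^2}+K\big(\|e\|^2+\delta^{1/3}\big)/\lambda^2.$$
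Combining this with (16) and summing over $j$ proves (5), with $K_1=s(145\sqrt{2\Gamma}+1)$. ∎

### A.5. Proof of Theorem 1

Let $\mathcal N_\ell$ be the set of integers $N$ with $2^{2^\ell}<N\le2^{2^{\ell+1}}$.

*Step 1: a maximal inequality.* We claim that, for large $\ell$ and every step function $f$ satisfying (4),
$$\mathbb P\big(\exists N\in\mathcal N_\ell:\ |S_N(f)|>256K_1N^{1/2}\psi(N)\big)\le K\ell^{13}2^{-\sqrt{2\ell}}.\tag{18}$$

For $2^\ell<m\le2^{\ell+1}$ and $0\le d\le m$, the interval $[0,2^m)$ contains $2^d$ dyadic blocks of length $2^{m-d}$. Call such a block *bad* if the sum of $f$ over it exceeds $K_1\lambda_d2^{(m-d)/2}$ in modulus, where
$$\lambda_d=2^{\sqrt{\ell/2}+6+d/2}\,(d+1)^{-2}.$$
If $2^{m-1}<N\le2^m$, then $[0,N)$ is a disjoint union of such blocks, at most one for each $d$. When no block is bad,
$$|S_N(f)|\le128K_12^{m/2}2^{\sqrt{\ell/2}}\le256K_1N^{1/2}\psi(N).$$
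It remains to bound the probability that some block is bad.

For $d\le\ell^2$, Proposition 1 applies at level $m-d$. We have $\log\lambda_d\ge\sqrt{\ell/2}+1+d/4$, so $2(\log\lambda_d)^2\ge\ell+2\sqrt{2\ell}+2d$ for $\ell\ge8$. Sum the three terms of (5) over $m$, over $d\le\ell^2$, and over the $2^d$ blocks. They contribute at most
$$K2^{-2\sqrt{2\ell}},\qquad K\ell^3\,2^{-\sqrt{2\ell}}\sum_{d\le\ell^2}(d+1)^4,\qquad K2^{\ell+\ell^2-\ell^3/3}.$$
Each is within the bound (18).

For $d>\ell^2$, put $M'=2^{m-d}$. Let $b$ be the part of $f$ whose Walsh coefficients exceed $2^{d/4}M'^{-1/2}$ in modulus. It has at most $2^{-d/2}M'$ frequencies. By (9), its sums over all blocks of length $M'$ vanish, except with probability $\Gamma2^{-d/2}$.

The remainder $g=f-b$ satisfies
$$\|g\|_\infty\le B+M'^{1/2}\le2\cdot2^{d/4}M'^{1/2},\qquad\|\hat g\|_\infty\le2^{d/4}M'^{-1/2}.$$
By (12) with $h=g$, we get $\mathbb EX_{m-d}(g)^4\le K2^{5s\ell}2^{d/2}$. So the probability of a bad block for the pair $(m,d)$ is at most
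$$\Gamma2^{-d/2}+K\,2^d\,2^{5s\ell}\,2^{d/2}\lambda_d^{-4}\le K2^{5s\ell}(d+1)^82^{-d/2}.$$
The sum over $m$ and $d>\ell^2$ is $O(2^{-\ell^2/4})$. This proves (18).

*Step 2: reduction to (4).* Let $\nu=\lfloor2^\ell/(4s)\rfloor$ and $w_\ell=w(2^{-\nu})$. By (3), for large $\ell$ and $N\in\mathcal N_\ell$,
$$\gamma^\ell w(1/2)\le w_\ell\le\gamma^{-\lceil\log(16s)\rceil}w(1/N).\tag{19}$$
Every dyadic block of length $2^{s\nu+t}$ integrates $\Pi_\nu\varphi$ exactly, and $\|\Pi_\nu\varphi-I(\varphi)\|_\infty\le2^{s\nu/2}\|\varphi\|$. Hence, for $N\in\mathcal N_\ell$,
$$|S_N(\Pi_\nu\varphi-I(\varphi))|\le2^t\|\varphi\|N^{3/8}=o\big(N^{1/2}w(1/N)\big).\tag{20}$$

The function $\varphi_\ell=(\varphi-\Pi_\nu\varphi)/w_\ell$ has integral zero and $L^2$ norm at most 1. By (19), its $L^q$ norm is $2^{O(\ell)}$. Since $q>2$ and $B=2^{\ell^2/4}$,
$$\|\varphi_\ell\,\mathbb I(|\varphi_\ell|>B/2)\|^2\le\|\varphi_\ell\|_q^q\,(B/2)^{2-q}=o(2^{-4\ell}),$$
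where we may assume $q<\infty$. Remove this part of $\varphi_\ell$, average over sufficiently small dyadic cubes, and subtract the mean. For large $\ell$, this gives $\varphi_\ell=f+r$, where $f$ is a step function satisfying (4), $I(r)=0$ and $\|r\|\le2^{-2\ell}$.

To treat $r$, decompose $[0,N)$ into blocks as in Step 1. For each $d$, bound the largest block sum by the square root of the sum of the squared block sums. By (8),
$$\mathbb E\max_{N\le2^m}S_N(r)^2\le(m+1)^2\,\Gamma\,2^m\|r\|^2.$$
Applying Chebyshev's inequality for each $m$, we find that $|S_N(r)|\le(2N)^{1/2}$ for all $N\in\mathcal N_\ell$, except with probability $K2^{-\ell}$.

This probability and the bound in (18) are both summable in $\ell$. By the Borel–Cantelli lemma, almost surely, for all large $\ell$ and all $N\in\mathcal N_\ell$,
$$|S_N(\varphi-\Pi_\nu\varphi)|\le Kw_\ell\,N^{1/2}\psi(N).$$
Together with (19) and (20), this proves the theorem. ∎
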